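# Planning with an Inexact Model: In Randomly Perturbed Smooth Control, Error Compounds for Only $O(\lceil d/m\rceil)$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner that relies on a learned model inherits the model's error. For deterministic $L$-Lipschitz dynamics, the classical estimate lets this error grow by a factor $L^H$ over a horizon $H$. Feedback is the usual remedy, but its guarantees assume that the planned trajectory can be stabilized. We remove this assumption for randomly perturbed systems.

Take any dynamics with bounded Lipschitz Jacobians, $d$ state coordinates and $m$ continuous action coordinates. At each timestep, add an independent Gaussian offset and action gain of size $\sigma$, and then freeze them. We prove that, with high probability, a uniform one-step model error of $L^{-O(\lceil d/m\rceil)}\,\mathrm{poly}(\eta\sigma/(dmH))$ suffices for near-optimal planning on any fixed bounded task with Lipschitz rewards, if constraints may be violated by $\eta$. The degree of the polynomial is a very large absolute constant. The guarantee is attained by linear feedback around a plan obtained from a nonconvex program, which we assume can be solved to global near-optimality.

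For $d>m$, the exponent $\lceil d/m\rceil$ is optimal up to a constant factor. An exponent of order $H$ returns if the planner uses no feedback, if it simply maximizes the model's return, or if the action gains are left unperturbed.

## 1 Introduction

Model-based reinforcement learning (RL) can use a learned model at decision time to optimize a sequence of actions. Zhu et al. (2023) do this for continuous actions with their D3P planner. Two parts of their design motivate this paper. A feedback term corrects later actions when the state changes, and a conservative term discourages the planner from exploiting the model. Their experiments indicate that a model trained on little data already improves decisions. Their convergence analysis does not address model error. This leaves a basic question open: *how accurate must a model be before planning in it gives a near-optimal decision?*

The worst-case answer is discouraging. A one-step error $\delta$ can become $L^H\delta$ (Asadi et al., 2018). Feedback prevents this growth along trajectories whose linearization is stabilizable. However, nothing forces a good trajectory to have that property.

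One might hope that a small random change of the system restores it. There are two obstacles. (1) The planner chooses its trajectory after the randomness is drawn, from a family of dimension $Hm$. (2) Optimization favors the exceptional trajectories, because it drives the plan to the boundary of what is reachable. We give a perturbed system whose optimal plan, with high probability, cannot survive an exponentially small disturbance under any feedback law.

We show that a *near*-optimal plan that can be stabilized nevertheless exists. After the perturbation, feedback over $O(\lceil d/m\rceil)$ steps can fail to correct at most one direction, simultaneously for all bounded trajectories. Along that direction, the state can still be moved to one side. It follows that the perturbations for which only fragile plans exist lie in the boundary layer of a union of balls. Such a layer has small Gaussian measure, even in high dimension.

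For smooth deterministic dynamics with independent, frozen perturbations at each timestep, our contributions are as follows.

1. With high probability, a fixed bounded task that can be achieved with small defects can also be achieved, up to a slack $\eta$, by one linear feedback policy under all small disturbances. The margin is $L^{-O(\lceil d/m\rceil)}$ times an inverse polynomial of absolute degree. We assume no stability, controllability or invertibility.
2. We give a planning program whose near-optimal solutions are near-optimal in the environment, for every model of this accuracy. We also bound the number of episodes needed with misspecified linear features. These results concern accuracy and samples, not running time.
3. We prove that the exponent has the right order for $d>m$. We also prove that open-loop planning and plain maximization of the model's return need accuracy exponential in $H$.

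## 2 Related Work

**Model error:** The simulation lemma (Kearns & Singh, 2002) is polynomial in $H$, but it measures error in total variation, which is uninformative for deterministic continuous dynamics. Lipschitz analyses are exponential in $H$ in general (Asadi et al., 2018; Curi et al., 2020). Kakade et al. (2020) obtain polynomial bounds when Gaussian noise is redrawn in every episode. Our perturbation is drawn once, and the optimal plan we compete with knows it exactly.

**Decision-making:** Linear feedback around a plan goes back to differential dynamic programming (Jacobson & Mayne, 1970) and is central to tube-based predictive control (Mayne et al., 2005). The closest nonlinear guarantee that we know is due to Pfrommer et al. (2023). They avoid exponential dependence on the horizon and find approximately stationary policies, under control-theoretic regularity assumptions on the linearizations they visit.

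**Optimal control theory:** For linear systems, Tsiamis et al. (2022) show that the difficulty of learning is exponential in the controllability index, whose generic value is $\lceil d/m\rceil$. Ott et al. (1990) introduced the stabilization of chaotic motion by small controls. Bonnard & Kupka (1997) and Chitour et al. (2006) prove that singular trajectories of generic continuous-time systems have corank one. Lemma 1 is a quantitative discrete-time counterpart of their idea, proved by the standard net and small-ball method.

**Smoothed analysis:** The framework is due to Spielman & Teng (2004). Dunagan et al. (2011) bound condition numbers of linear programs through Gaussian boundary layers. Our sets are nonconvex unions of balls, whose surface area was bounded by Jog (2020) and Nayar (2021). Lemma 3 is a variant of Nayar's bound, and we include a proof.

In contrast with the guarantees for feedback above, ours compares with the global optimum of a nonlinear system and obtains stabilizability as a conclusion.

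## 3 Preliminaries

**Environment.** States lie in $\mathbb R^d$, actions lie in $\mathbb R^m$, and $x_1$ is given. The nominal transitions $\bar f_1,\dots,\bar f_{H-1}$ satisfy the following condition.

**Assumption 1.** *There are $L,\beta\ge1$ such that, everywhere, $\|\partial_x\bar f_h\|\le L$, $\|\partial_a\bar f_h\|\le\beta$, and the Jacobian $D\bar f_h$ is $\beta$-Lipschitz.*

For $\sigma\in(0,1]$, the true transitions are

$$f_h(x,a)=\bar f_h(x,a)+\sigma(\xi_h+B_ha).\tag{1}$$

All entries of all $\xi_h\in\mathbb R^d$ and $B_h\in\mathbb R^{d\times m}$ are independent standard Gaussians. They are drawn once, so the environment is deterministic.

**Plans and tasks.** A *plan* is a sequence $z=(x_h,a_h)_{h=1}^H$ that starts at $x_1$. Its *defect* is $\max_{h<H}|x_{h+1}-f_h(x_h,a_h)|$. A *trajectory* is a plan with zero defect. The distance between two plans is $\max_h|(x_h,a_h)-(x'_h,a'_h)|$.

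A *task* $\mathcal S$ is a compact set of plans, fixed before the perturbation, on which $|(x_h,a_h)|\le R$ for some $R\ge1$. It can encode obstacles, action limits and goals. We write $\mathcal S^\eta$ for the set of plans within distance $\eta$ of $\mathcal S$.

The return is $J(z)=\sum_hr_h(x_h,a_h)$, with known $\beta$-Lipschitz rewards $r_h$ taking values in $[0,1]$. Let $V^*$ be the largest return of a trajectory in $\mathcal S$.

**Feedback.** Put $b=\lceil6d/m\rceil$, $k=500$ and $w=(k+1)b$. Divide the transitions into $N=\lfloor(H-1)/w\rfloor$ consecutive *windows* of length $w$, followed by a shorter tail. Window $j$ starts at time $t_j=1+(j-1)w$.

Along a plan, let $A_h=\partial_xf_h(x_h,a_h)$ and $G_h=\partial_af_h(x_h,a_h)$. The linearization of window $j$ is

$$\Phi_j=A_{t_{j+1}-1}\cdots A_{t_j},\qquad \Gamma_j=\big[A_{t_{j+1}-1}\cdots A_{h+1}G_h\big]_{t_j\le h<t_{j+1}}.$$

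A *linear feedback policy* consists of a plan and gains $K_j\in\mathbb R^{wm\times d}$. At time $t_j$ it observes the state $y_{t_j}$ and adds $K_j(y_{t_j}-x_{t_j})$ to the $w$ planned actions of that window. In the tail it plays the planned actions.

**Notations.** We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Singular values are $s_1\ge s_2\ge\cdots$, with $s_2=0$ when $d=1$.

## 4 Planning with an Inexact Model

We first show that robust plans exist. We then show how to identify one from a learned model.

### 4.1 Achievable tasks are robustly achievable

Fix a slack $\eta\in(0,1)$ and a failure probability $p\in(0,1)$. The planner and the proofs use the scales

$$M=\Big(\frac{10\,w\,dmHR\beta L^w}{\eta\sigma p}\Big)^3,\quad Q=(4M)^{2k},\quad\kappa=Q^{235},\quad\alpha=Q^{-500},\quad\delta_0=Q^{-502}.$$

Since $w\le3006\lceil d/m\rceil$, there is an absolute constant $c$ such that

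$$\delta:=L^{-c\lceil d/m\rceil}\Big(\frac{\eta\sigma p}{2dmHR\beta}\Big)^{c}\le\delta_0.\tag{2}$$

We have not optimized $c$. It is far too large for numerical use, and the results concern scaling.

**Theorem 1.** *Under Assumption 1 and the perturbation (1), fix a task $\mathcal S$ and let $\delta$ be as in (2). With probability at least $1-p$, the following holds. If $\mathcal S$ contains a plan with defect at most $\delta$, then there is a linear feedback policy whose run lies in $\mathcal S^\eta$ whenever the transitions $f_h$ are subject to arbitrary additive disturbances of norm at most $\delta$.*

In the hypothesis, the errors may be chosen to help the planner. In the conclusion, an adversary chooses them. The theorem says that this difference costs only the slack $\eta$. When $m$ is a constant fraction of $d$, the margin $\delta$ is inverse polynomial in every parameter.

### 4.2 Conservative feedback planning

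The planner has a model $\hat f_h$, which need not be smooth or even continuous. Algorithm 1 maximizes the return over those plans that the model predicts to be stabilizable. It uses no second derivatives.

**Algorithm 1** Conservative Feedback Planning

> **Require:** model $\hat f$, task $\mathcal S$, return $J$, and the scales above.
>
> 1. For a candidate plan $z$, estimate $A_h,G_h$ by forward differences of $\hat f_h$ with step $\sqrt{\delta_0}$. Form $\hat\Phi_j,\hat\Gamma_j$ from these estimates.
> 2. Maximize $J(z)$, to within $H\eta$ of the supremum, over $z\in\mathcal S^{\eta/2}$ and gains $K_j$ satisfying, for all $h<H$ and $j\le N$,
> $$|x_{h+1}-\hat f_h(x_h,a_h)|\le3\alpha,\qquad\|K_j\|\le\kappa,\qquad\|\hat\Phi_j+\hat\Gamma_jK_j\|\le\tfrac38.$$
> 3. **Return** the linear feedback policy $(z,K)$.

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-p$, the following holds simultaneously for all models with $|\hat f_h-f_h|\le\delta$ on the ball of radius $R+1$.*

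*(i) Every feasible pair $(z,K)$ of Algorithm 1, when run in the true environment, stays within distance $\eta/2$ of $z$.*

*(ii) If $\mathcal S$ contains a trajectory, then the program is feasible. The run of its output lies in $\mathcal S^\eta$ and has return at least $V^*-3\beta H\eta$.*

Taking $\eta=\epsilon/(3\beta H)$ gives an $\epsilon$-optimal policy for $\epsilon\in(0,1)$. Part (ii) needs global optimization in Line 2. Part (i) holds for any feasible point, including one found by a local solver.

The same margin can be used when the model is learned online.

**Corollary 1.** *In the same setting, let $\psi:\mathbb R^{d+m}\to\mathbb R^{n_\psi}$ be known features with $|\psi|\le1$. For a known $W\ge1$, put*

$$n_0=n_\psi\lceil2\log_2(128W^2/\delta^2)\rceil,\qquad\delta_1=\delta/(12\sqrt{n_0}).$$

*There is a learner, with unrestricted computation and exact state observations, for which the following holds with probability at least $1-p$. Suppose that $\mathcal S$ contains a trajectory, and that there are matrices with $\|W_h^*\|\le W$ and $|W_h^*\psi-f_h|\le\delta_1$ on the ball of radius $R+1$. Then all but at most $Hn_0$ episodes lie in $\mathcal S^\eta$ and have return at least $V^*-3\beta H\eta$.*

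The exactly realizable case is elementary. The point here is that the permitted misspecification $\delta_1$ is inverse polynomial in $H$.

## 5 Lower Bounds and Ablations

We now ask which parts of the result are necessary. A planner receives $\hat f$ and acts for one episode. Unless stated otherwise, it may randomize, observe every state and use unbounded actions.

**Theorem 3.** *Let $L\ge2$, let $q\ge1$ be an integer, let $H=\lceil d/m\rceil+q+1$, and suppose that $100L^{-q}\le\sigma\le1/(200dmH)$. Consider any one of these cases:*

*(a) $q<d/m$, and the planner is arbitrary;*

*(b) the planner fixes all actions before the episode;*

*(c) all $B_h$ in (1) are replaced by zero, and the planner is arbitrary;*

*(d) $d=m=1$, and the planner's first action is that of a trajectory of $\hat f$ that maximizes $J$ in $\mathcal S$.*

*Then there is an instance with $\beta=R=1$, and a random model, such that the following holds for every such planner. With probability at least $0.9$, the model error is everywhere at most $10^3\sqrt d\,L^{-q}$ and the planner's return is at most $V^*-1/2$.*

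**Is the exponent $d/m$ necessary?** Yes, for $d>m$. Take $q=\lceil d/m\rceil-1$ in (a) and let $L$ grow. The exponent of $L$ in (2) cannot be smaller than $\lceil d/m\rceil-1$.

**Is feedback necessary?** Yes. In (b), $q$ is unrestricted, so open-loop planning needs accuracy exponential in $H$.

**Are random offsets enough?** No, by (c). Frozen offsets do not provide the smoothing that fresh noise does.

**Is conservatism necessary?** Yes. In (d), the first action of the model-optimal plan causes a loss that no later feedback or replanning can undo. The proof also shows that the true optimal plan is exponentially fragile. Thus the perturbation does not make every trajectory stabilizable.

## 6 Conclusions and Future Work

For smooth deterministic systems with independent frozen perturbations, the exponential part of the required model accuracy is governed by the ratio of state dimension to action dimension. The horizon enters only polynomially, provided that constraints have a small slack.

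Our proof needs independent offsets in different windows, so it does not cover a single perturbation shared by all timesteps. That case remains open, as do nonsmooth contact dynamics and the best value of $c$.

## A Proof of Theorems

We first collect the common bounds and definitions. The four lemmas that we use are proved in Section A.5.

**Derivative bounds.** Let $\mathcal B$ be the event that $\|B_h\|^2\le2Hdm/p$ for all $h$. Markov's inequality for $\sum_h\|B_h\|_F^2$ gives $\Pr(\mathcal B)\ge1-p/2$. On $\mathcal B$ we have $\|\partial_af_h\|\le\beta_1:=3\beta Hdm/p$.

Consider at most $w$ consecutive transitions. Regard each pair $(x_h,a_h)$, and the final state, as a function of the first state and the actions. On $\mathcal B$,

$$\text{these functions and their derivatives are all }M\text{-Lipschitz}.\tag{3}$$

Indeed, the chain rule gives the Lipschitz constant $L_1=3w\beta_1L^w$ for the functions. The Lipschitz constants $\ell_h$ of the derivatives satisfy $\ell_{h+1}\le L\ell_h+\beta L_1^2$. Hence $\ell_h\le L_1^3\le M$. Adding constants to the transitions does not affect (3).

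We use freely that $M$ exceeds $10^3$, $wL^w$, $bm$, $3bR$, $1/\sigma$ and $10H/(\eta p)$, and that $\sqrt Q=(4M)^{500}$.

**Stabilizable windows.** Window $j$ of a plan is *stabilizable* if there is a gain with $\|K\|\le\kappa$ and $\|\Phi_j+\Gamma_jK\|\le1/4$.

**Good blocks.** Split each window into $k+1$ *blocks* of $b$ transitions. Put $n=bm$, so that $n\ge6d$. A block has an endpoint map $F(x,u)$ with $u\in\mathbb R^n$. Write $\Phi=\partial_xF$ and $\Gamma=\partial_uF$.

Let $\Sigma_r\subset\mathbb R^n$ be the set of vectors with at most one coordinate outside $r\mathbb Z$. These are the edges of a grid. A block is *good* if the following two conditions hold for all $|x|,|u|\le3bR$.

- **(G1)** There is $K$ with $\|K\|\le Q^7$, $\|\Phi+\Gamma K\|\le M$ and $s_2(\Phi+\Gamma K)\le1/Q$.
- **(G2)** If $r\in\{Q^{-20},Q^{-115}\}$ and $u\in\Sigma_r$, there is $K$ with $\|K\|\le Q^5/r^2$ and $\|\Phi+\Gamma K\|\le1/Q$.

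Thus feedback always corrects all but one direction, and on the grid it corrects every direction.

Let $\mathcal G$ be the event that $\mathcal B$ holds and all blocks are good. By Lemma 1,

$$\Pr(\mathcal G^c)\le p/2+3H/M.\tag{4}$$

The last offset of a block only translates its endpoint map. Therefore $\mathcal G$ does not depend on that offset.

Finally, put $\rho=Q^{-111}$ and $\theta=Q^{-112}$.

### A.1 Proof of Theorem 1

We require stabilizability of one more window at a time and bound the probability lost at each stage.

Let $\mathcal S_0=\mathcal S^{\eta/4}$. Let $\mathcal S_j$ consist of the plans obtained from plans in $\mathcal S_{j-1}$ by moving each pair $(x_h,a_h)$ with $t_j\le h<t_{j+1}$ by at most $\eta/4$. These sets are deterministic, compact and increasing, and $\mathcal S_N\subset\mathcal S^{\eta/2}$.

Let $\mathcal E_j$ be the event that $\mathcal S_j$ contains a plan with these properties:

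- Every transition, except possibly the last one of each window, is exact.
- The last transition of window $i$ has defect at most $2\alpha$ if $i\le j$, and at most $\alpha$ if $i>j$.
- Windows $1,\dots,j$ are stabilizable.

By compactness, $\mathcal E_j$ is a closed set of perturbations.

Suppose that $\mathcal S$ contains a plan with defect at most $\delta$. In each window and in the tail, keep the first state and the actions, and recompute the other states exactly. The changes of state and the remaining defects are at most $wL^w\delta\le\alpha\le\eta/4$. Hence $\mathcal E_0$ holds.

We claim that

$$\Pr\big(\mathcal G\cap\mathcal E_{j-1}\cap\mathcal E_j^c\big)\le1/M.\tag{5}$$

Let $\zeta=\sigma\xi_{t_j+b-1}$ be the last offset of the first block of window $j$. Condition on all other random variables. They determine whether $\mathcal G$ holds, and we may assume that it does.

Let $Y$ be the set of values of $\zeta$ for which $\mathcal E_{j-1}$ holds and $\mathcal E_j$ fails. We may assume that $Y$ is nonempty. It is bounded, because the transition containing $\zeta$ is exact and $\mathcal S_{j-1}$ is compact.

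Fix $\zeta\in Y$ and a plan witnessing $\mathcal E_{j-1}$. Its window $j$ is not stabilizable, since otherwise the plan would witness $\mathcal E_j$. Lemma 2 gives a point $o(\zeta)$ at distance $\rho$ from $\zeta$ with the following property. For every offset within $\rho-\theta$ of $o(\zeta)$, the window has a stabilizable replacement that keeps its first state, moves each pair by at most $\eta/4$, and changes its final output by at most $\alpha$.

All other windows are unaffected. Therefore $\mathcal E_j$ holds throughout the ball of radius $\rho-\theta$ about $o(\zeta)$.

Let $O=\{o(\zeta):\zeta\in Y\}$. No point of $Y$ lies in any of these balls, so

$$Y\subset\{y:\rho-\theta\le\operatorname{dist}(y,O)\le\rho\}.$$

Lemma 3 bounds the probability of this set by

$$\frac{\theta}{\rho-\theta}\Big(d+\frac{\rho\sqrt d}{\sigma}\Big)\le\frac{4d}{Q}\le\frac1M.$$

This proves (5). Summing over $j$ gives

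$$\Pr(\mathcal G\cap\mathcal E_0\cap\mathcal E_N^c)\le H/M.\tag{6}$$

By (4) and (6), with probability at least $1-p$, the event $\mathcal G$ holds and $\mathcal E_0$ implies $\mathcal E_N$. A witness of $\mathcal E_N$ lies in $\mathcal S^{\eta/2}$, has defect at most $2\alpha$, and is stabilizable in every window. By Lemma 4, all disturbed runs of its feedback policy stay within $\eta/2$ of it. They therefore lie in $\mathcal S^\eta$. ∎

### A.2 Proof of Theorem 2

For $v\in H\eta\mathbb Z\cap[0,H]$, consider the task $\mathcal S\cap\{J\ge v\}$. There are at most $2/\eta$ such tasks, and $\mathcal G$ is the same for all of them. By (4) and (6), outside an event of probability

$$p/2+3H/M+2H/(\eta M)\le p,$$

the event $\mathcal G$ holds and $\mathcal E_0$ implies $\mathcal E_N$ for each of these tasks. Work on this event, which does not involve the model.

At every point of a plan in $\mathcal S^{\eta/2}$, the finite-difference Jacobian differs from $Df_h$ by at most

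$$\sqrt{d+m}\,(2+\beta/2)\sqrt{\delta_0}\le e_0:=M\sqrt{\delta_0}\le1/w.$$

A product of at most $w$ true or estimated state Jacobians thus has norm at most $3L^w$. Telescoping the products shows that $\|\hat\Phi_j-\Phi_j\|$ and $\|\hat\Gamma_j-\Gamma_j\|$ are at most $6w^2L^w\beta_1e_0\le Me_0$. For $\|K\|\le\kappa$, it follows that

$$\|(\hat\Phi_j+\hat\Gamma_jK)-(\Phi_j+\Gamma_jK)\|\le2\kappa M^2Q^{-251}\le1/8.\tag{7}$$

A feasible pair therefore has true defect at most $4\alpha$ and satisfies $\|\Phi_j+\Gamma_jK_j\|\le1/2$. Lemma 4 proves (i).

For (ii), let $v$ be the largest threshold not exceeding $V^*$. Its task contains a trajectory, so $\mathcal E_0$ and hence $\mathcal E_N$ hold for it. A witness has model defect at most $2\alpha+\delta\le3\alpha$. By (7), its gains satisfy the remaining constraints. Its return is at least

$$v-\beta H\eta/2\ge V^*-3\beta H\eta/2.$$

Line 2 loses at most $H\eta$ more, and execution loses at most $\beta H\eta/2$ by (i). Part (i) also places the run in $\mathcal S^\eta$. ∎

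### A.3 Proof of Corollary 1

We combine optimism with the determinant argument used for linear bandits (Abbasi-Yadkori et al., 2011). Work on the event of Section A.2.

For each $h$, the learner stores some observed transitions. It retains the matrices with $\|W_h\|\le W$ that fit them to within $\delta_1$. Call a retained model and a linear feedback policy *admissible* if all runs of the policy in that model, under disturbances of norm at most $\delta/2$, lie in $\mathcal S^\eta$.

In each episode the learner chooses an admissible pair whose worst-case return is within $H\eta$ of the supremum. It runs the policy and stores the first transition, if any, whose prediction error exceeds $\delta/2$. The episode up to that point is a prefix of an admissible run. Hence stored inputs lie in the ball of radius $R+1$, and $W_h^*$ is always retained.

Pair $W^*$ with the policy of the witness in Section A.2. By induction on time and Lemma 4, each of its disturbed model runs stays in that ball and is a run of $f$ with disturbances at most $\delta$. This pair is admissible and has worst-case return at least $V^*-2\beta H\eta$. Thus every episode that stores nothing satisfies the conclusion.

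Fix $h$, and suppose that fewer than $n_0$ features $\psi_s$ have been stored when a new one, $\psi$, is added. Then $|(W_h-W_h^*)\psi|>\delta/4$. Projecting on the direction of this vector gives $e\in\mathbb R^{n_\psi}$ with

$$|e|\le2W,\qquad|e^\top\psi_s|\le2\delta_1\ \text{ for all }s,\qquad e^\top\psi>\delta/4.$$

Put $\mu=\delta^2/(128W^2)$ and $Z=\mu I+\sum_s\psi_s\psi_s^\top$. Then $e^\top Ze\le\delta^2/16$, so Cauchy–Schwarz gives $\psi^\top Z^{-1}\psi>1$. Adding $\psi$ therefore more than doubles $\det Z$.

If $n_0$ features were stored, the trace bound on the determinant would give $2^\tau\le1+\tau/\mu$ for $\tau=n_0/n_\psi=\lceil2\log_2(1/\mu)\rceil$. This is false because $1/\mu\ge128$. Summing over $h$ completes the proof. ∎

### A.4 Proof of Theorem 3

Take $x_1=0$, and let $\mathcal S$ consist of all plans with $|(x_h,a_h)|\le1$. By the Markov and Cauchy–Schwarz inequalities, with probability at least $0.99$,

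$$\sigma\sum_h(|\xi_h|+\|B_h\|)\le20\sigma H\sqrt{dm}\le0.1.\tag{8}$$

**Cases (a)–(c).** Put $b_0=\lceil d/m\rceil$. Choose $E_1,\dots,E_{b_0}\in\mathbb R^{d\times m}$ so that $[E_1\cdots E_{b_0}]$ has orthonormal rows. Let $\bar f_h=x+E_ha$ for $h\le b_0$, and let $\bar f_h=Lx$ for the remaining $q$ transitions. The return is $\max(0,1-|x_H|)$.

Assume (8). Running the last $q$ transitions backward from $x_H=0$ with zero actions gives states of norm at most $0.1$. The control matrix of the first $b_0$ transitions has least singular value at least $0.9$. The required state is therefore reached by an action vector of norm at most $0.23$, through states of norm at most $0.36$. Hence $V^*=1$.

Let $\hat f_{b_0}=f_{b_0}+\omega$, where $\omega\sim N(0,\tau^2I)$ is independent and $\tau=100L^{-q}\le\sigma$. Let the model be exact at all other times. With probability at least $0.99$, we have $|\omega|\le10\sqrt d\,\tau$.

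The model reveals $\omega$ only through $\sigma\xi_{b_0}+\omega$. Given the model and the planner's random choices, $\omega$ is therefore Gaussian with covariance at least $\tau^2I/2$. The same information determines all states and actions up to time $b_0$.

In case (a), choose a unit vector $\lambda$ orthogonal to the $qm<d$ columns of the last $q$ matrices $B_h$. In cases (b) and (c), choose any fixed unit vector. In all three cases,

$$\lambda^\top x_H=(\text{a quantity determined by that information})-L^q\lambda^\top\omega.$$

Its conditional standard deviation is at least $100/\sqrt2$, so $\Pr(|x_H|<1)\le0.02$. With probability at least $0.96$, the model has the stated accuracy, $V^*=1$, and the planner earns zero.

**Case (d).** Let $\bar f_1=a$, and let $\bar f_h=Lx+\sqrt{1+a^2}-1$ for the next $q$ transitions. The return is the sum of $(1+a_1)/4$ clipped to $[0,1/2]$ and $1-x_H$ clipped to $[0,1]$. Assume (8).

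The function $\sqrt{1+a^2}-1+\sigma B_ha$ has minimum $\sqrt{1-\sigma^2B_h^2}-1$, attained at an action of modulus at most $0.11$. Run the last $q$ transitions backward from $x_H=0$ with these actions. This gives states of modulus at most $0.1$, ending at a state $x^\circ$ at time 2. The smallest $x_H$ reachable from any $x_2$ is then $L^q(x_2-x^\circ)$. Steering to $x^\circ$ shows that $V^*\ge1$.

Take $\hat f_1=f_1-L^{-q}$, and let the model be exact afterwards. Let $a^\circ\in(-1,1)$ be the first action for which the model predicts $x_2=x^\circ$. A smaller first action lowers the first reward. Increasing it by $t>0$ gains at most $\min(t/4,1/2)$ and loses at least $\min(0.9L^qt,1)$ at the end. Thus every model-optimal trajectory starts with $a^\circ$.

In the environment, this action gives $x_2=x^\circ+L^{-q}$. Then $x_H\ge1$ for all later actions, and the return is at most $1/2$.

The same comparison for $f$ shows that the true optimal plan passes through $x^\circ$. A disturbance of $L^{-q}$ there destroys its terminal reward. ∎

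### A.5 Auxiliary lemmas

**Lemma 1.** *For each block, the probability that $\mathcal B$ holds and the block is not good is at most $3/M$.*

*Proof.* **A small-ball bound.** Number the transitions of the block $1,\dots,b$. Fix $x$ and $u=(a_1,\dots,a_b)$ with $|u|\le3bR$. Fix $\Lambda\in\mathbb R^{d\times q}$ with orthonormal columns, where $q\in\{1,2\}$ and $q\le d$. We claim that

$$\Pr\Big(s_q(\Lambda^\top\Phi)\ge\tfrac1{2Q},\ \|\Lambda^\top\Gamma\|\le t\Big)\le(2MQt)^{qn}.\tag{9}$$

Condition on the vectors $\xi_h+B_ha_h$. They determine the states, and hence $\Phi$, the matrices $\partial_a\bar f_h$, and the products $P_h=A_b\cdots A_{h+1}$. The rows of the $B_h$ remain independent Gaussians, with covariance

$$I-\frac{a_ha_h^\top}{1+|a_h|^2}\succeq\frac{I}{1+(3bR)^2}.$$

Since $\Phi=P_hA_h\cdots A_1$, the first condition in (9) implies $s_q(\Lambda^\top P_h)\ge L^{-b}/(2Q)$ for every $h$. The blocks of $\Lambda^\top\Gamma$ are $\Lambda^\top P_h(\partial_a\bar f_h+\sigma B_h)$. Also, $M\ge L^b\sqrt{1+(3bR)^2}/\sigma$.

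The $qn$ entries of $\Lambda^\top\Gamma$ are therefore conditionally Gaussian with covariance at least $(2MQ)^{-2}I$. Integrating the resulting density bound over $[-t,t]^{qn}$ proves (9).

**Union bounds.** Let $t\le Q^{-4}$. Call $(x,u,\Lambda)$ a *$(q,t)$-obstruction* if $|x|,|u|\le3bR$, $s_q(\Lambda^\top\Phi)\ge1/Q$ and $\|\Lambda^\top\Gamma\|\le t$.

A subset of a ball of radius $M$ in $\mathbb R^i$ has a $t$-net with at most $(3M/t)^i$ points. Take deterministic nets for $x$, $u$ and $\Lambda$. On $\mathcal B$, moving to net points changes $\Lambda^\top\Phi$ and $\Lambda^\top\Gamma$ by at most $3Mt$, by (3). An obstruction thus gives a net point at which the event in (9) holds with $4Mt$ in place of $t$.

For $q=2$ and $t=Q^{-6}$, we use $3d+n\le3n/2$. The probability of $\mathcal B$ together with an obstruction is at most

$$(3M/t)^{3n/2}(8M^2Qt)^{2n}\le(333M^{11/2}/Q)^n\le1/M.$$

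For $q=1$, restrict $u$ to $\Sigma_r$ and take $t=r^2Q^{-4}$. The relevant part of $\Sigma_r$ consists of at most $n(3M/r)^{n-1}\le(6M/r)^n$ segments, and we take a net on each. Since $2d+1\le n/2$, the probability is at most

$$(6M/r)^n(3M/t)^{n/2}(8M^2Qt)^n\le(84M^{7/2}/Q)^n\le1/M.$$

We apply this to both values of $r$ in (G2).

**Gains.** Suppose that $\mathcal B$ holds and there is no $(q,t)$-obstruction at $(x,u)$. Let $P$ project onto the eigenvectors of $\Gamma\Gamma^\top$ with eigenvalue at most $t^2$. Put $K=-\Gamma^+(I-P)\Phi$, where $\Gamma^+$ is the pseudoinverse. Then $\|K\|\le M/t$, and $\Phi+\Gamma K=P\Phi$ has norm at most $M$.

If $s_q(P\Phi)\ge1/Q$, the top $q$ left singular vectors of $P\Phi$ lie in the range of $P$ and form an obstruction. Hence $s_q(P\Phi)<1/Q$. This gives (G1) for $q=2$ and (G2) for $q=1$. When $d=1$, (G1) holds with $K=0$. ∎

**Lemma 2.** *Assume $\mathcal G$. Consider a window of a plan on which $|(x_h,a_h)|\le R+1$ and all transitions except possibly the last are exact. Let $y$ be the exact output of its last transition, and suppose that the window is not stabilizable.*

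*Then there is a unit vector $\hat\nu$ with the following property. Add any $e$ with $|e-\rho\hat\nu|\le\rho-\theta$ to the last offset of the first block. In the resulting system there is an exact rollout of the window, from the same first state, that is stabilizable, moves each $(x_h,a_h)$ by at most $\eta/4$, and ends within $\alpha$ of $y$.*

*Proof.* Let the blocks have endpoint maps $F_0,\dots,F_k$, first states $x^0,\dots,x^k$ and action vectors $u^0,\dots,u^k$. These states and action vectors have norm at most $2bR$. Write $\Phi^0=\partial_xF_0(x^0,u^0)$.

**Step 1: the last $k$ blocks collapse all but one direction.** For $1\le i\le k$, let $K^i$ be the gain from (G1) at $(x^i,u^i)$, and define

$$T_i(x)=F_i\big(x,u^i+K^i(x-x^i)\big).$$

By (3), $DT_i$ has Lipschitz constant at most $M(1+Q^{14})\le Q^{15}$. Within distance $Q^{-16}$ of $x^i$, we therefore have $\|DT_i\|\le2M$ and $s_2(DT_i)\le2/Q$.

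Let $T=T_k\circ\cdots\circ T_1$, so that $T(x^1)=y$. Let $\Omega$ be the ball of radius $Q^{-17}$ about $x^1$. Its successive images stay in the neighborhoods above, because $(2M)^k\le\sqrt Q$. The product $s_1s_2$ is submultiplicative, being the norm of the second exterior power. Hence, on $\Omega$,

$$\|DT\|\le\sqrt Q,\qquad\operatorname{Lip}(DT)\le k(2M)^{2k}Q^{15}\le Q^{16},\qquad s_1(DT)\,s_2(DT)\le Q^{1/2-k}.\tag{10}$$

Consider the window gain that is zero on block 0 and equals $K^iD(T_{i-1}\circ\cdots\circ T_1)(x^1)\Phi^0$ on block $i$. Its norm is at most $Q^8\le\kappa$, and its closed-loop matrix is $DT(x^1)\Phi^0$. The window is not stabilizable, so there is a unit vector $\lambda$ with $|\lambda^\top DT(x^1)\Phi^0|>1/4$. Put

$$\phi(x)=\lambda^\top(T(x)-y),\qquad\nu=\nabla\phi(x^1),\qquad\hat\nu=\nu/|\nu|.$$

Then $|\nu^\top\Phi^0|>1/4$ and $|\nu|\ge1/(4M)$. On $\Omega$ we have $|\nabla\phi-\nu|\le1/Q\le|\nu|/2$.

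**Step 2: one scalar equation controls the endpoint.** We show that

$$|x-x^1|\le Q^{-18}\ \text{ and }\ \phi(x)=0\quad\Longrightarrow\quad|T(x)-y|\le\alpha.\tag{11}$$

Write $x=x^1+v+t\hat\nu$ with $v\perp\nu$. On $\Omega$, the derivative of $\phi$ along $\hat\nu$ is at least $|\nu|/2$. Along any unit vector orthogonal to $\nu$, it has modulus at most $|\nu|/2$.

For each $s\in[0,1]$, there is thus a unique $t(s)\in[-Q^{-18},Q^{-18}]$ with $\phi(x^1+sv+t(s)\hat\nu)=0$. By the implicit function theorem, $t(s)$ is $C^1$ and $|t'(s)|\le|v|$. This gives a curve from $x^1$ to $x$ in $\{\phi=0\}$, of length at most $2Q^{-18}$.

Let $\tau$ be a unit tangent of the curve. Then $DT\tau\perp\lambda$, whereas $\lambda^\top DT\hat\nu\ge|\nu|/2$. The parallelogram spanned by $DT\tau$ and $DT\hat\nu$ has area at least $|DT\tau|\,|\nu|/2$. By (10), its area is at most $Q^{1/2-k}$. Hence $|DT\tau|\le8MQ^{1/2-k}\le Q^{1-k}$. Integrating along the curve proves (11), since $\alpha=Q^{-k}$.

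**Step 3: the first block can move to one side.** Let $U$ be the ball of radius $Q^{-19}$ about $u^0$. For $u\in U$ and $|e|\le2\rho$, the point $F_0(x^0,u)+e$ is within $Q^{-18}$ of $x^1$. Define

$$g_e(u)=\phi\big(F_0(x^0,u)+e\big).$$

By (3) and (10), $g_e$ is $Q$-Lipschitz on $U$ and its gradient is $Q^{17}$-Lipschitz.

Round $u^0$ to a point $u'\in Q^{-20}\mathbb Z^n$, so that $|u'-u^0|\le Q^{-19}/8$. Let $\Phi',\Gamma'$ be the Jacobians of $F_0$ at $(x^0,u')$, and let $\nu'=\nabla\phi(F_0(x^0,u'))$. Then

$$|\nu'^\top\Phi'|\ge\tfrac14-M/Q-\sqrt Q\,MQ^{-19}\ge\tfrac15.$$

Let $K$ be the gain from (G2) with $r=Q^{-20}$. Since $\nabla g_0(u')=\Gamma'^\top\nu'$,

$$\tfrac15\le|\nu'^\top(\Phi'+\Gamma'K)|+\|K\|\,|\nu'^\top\Gamma'|\le Q^{-1/2}+Q^{45}|\nabla g_0(u')|.$$

Thus $|\nabla g_0(u')|\ge Q^{-46}$. A step of length $Q^{-63}$ along this gradient increases $g_0$ by at least $Q^{-109}/2$. One endpoint $u''$ of this step therefore satisfies

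$$|u''-u^0|\le Q^{-19}/4,\qquad|g_0(u'')|\ge Q^{-110}.$$

Replacing $\lambda$ by $-\lambda$ if necessary, we may assume that $g_0(u'')\le-Q^{-110}$. This fixes the sign of $\hat\nu$.

**Step 4: a whole ball of offsets has a solution on the grid.** Let $|e-\rho\hat\nu|\le\rho-\theta$. Then $|e|\le2\rho$, and expanding the square gives

$$\hat\nu^\top e\ge\frac{|e|^2}{2\rho}+\frac\theta2.$$

By (10),

$$g_e(u^0)=\phi(x^1+e)\ge|\nu|\Big(\frac{|e|^2}{2\rho}+\frac\theta2\Big)-\frac{Q^{16}}2|e|^2\ge\frac{\theta}{8M}\ge Q^{-113},$$

$$g_e(u'')\le-Q^{-110}+2\rho\sqrt Q\le-Q^{-113}.$$

Put $r=Q^{-115}$, and round $u^0$ and $u''$ to $r\mathbb Z^n$. This changes $g_e$ by at most $Q\sqrt n\,r<Q^{-113}$, so the two signs are preserved.

Join the rounded points by changing one coordinate at a time. The path lies in $\Sigma_r$. It stays in the box spanned by its endpoints, and hence in $U$. By the intermediate value theorem, it contains a point $u$ with $g_e(u)=0$.

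In the shifted system, play $u$ in block 0 and then the actions that define $T_1,\dots,T_k$. By (11), this rollout ends within $\alpha$ of $y$. The first states of the blocks move by at most $Q^{-16}$, and their action vectors by at most $Q^{-9}$. By (3), each pair moves by at most $2MQ^{-9}\le\eta/4$.

Finally, $u\in\Sigma_r$, and the shift does not change the Jacobians of $F_0$. Use the gain from (G2) in block 0 and zero gain in the other blocks. Its norm is at most $Q^5/r^2=\kappa$. The closed-loop matrix of the window has norm at most $M/Q\le1/4$. Hence the new window is stabilizable. ∎

**Lemma 3.** *Let $O\subset\mathbb R^d$ be nonempty and bounded, and let $\zeta\sim N(0,\sigma^2I)$. For any $0<\theta<\rho$,*

$$\Pr\big(\rho-\theta\le\operatorname{dist}(\zeta,O)\le\rho\big)\le\frac{\theta}{\rho-\theta}\Big(d+\frac{\rho\sqrt d}{\sigma}\Big).$$

*Proof.* Let $g(y)=\operatorname{dist}(y,O)$. Then $|\nabla g|=1$ almost everywhere on $\{g>0\}$, so the positive level sets of $g$ have measure zero. The function

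$$\frac{|y|^2-g(y)^2}{2}=\sup_{o\in O}\Big(y^\top o-\frac{|o|^2}{2}\Big)$$

is convex. Thus $\Delta(g^2/2)\le d$ in the sense of distributions. Equivalently,

$$-\int g\,\nabla g^\top\nabla\chi\le d\int\chi$$

for every nonnegative Lipschitz $\chi$ with compact support.

Let $\varphi$ be the density of $\zeta$, and take $\chi=\varphi\cdot\min\{1,(\rho-g)_+/\theta\}$. We obtain

$$\frac1\theta\int_{\rho-\theta\le g\le\rho}g\,\varphi\le d+\rho\int|\nabla\varphi|\le d+\frac{\rho\sqrt d}{\sigma}.$$

On the region of integration, $g\ge\rho-\theta$. This proves the claim. ∎

**Lemma 4.** *Assume $\mathcal B$. Let a plan $z$ have defect at most $4\alpha$, and let its gains satisfy $\|K_j\|\le\kappa$ and $\|\Phi_j+\Gamma_jK_j\|\le1/2$. Under any additive disturbances of norm at most $\alpha$, the run of the feedback policy stays within $\eta/2$ of $z$.*

*Proof.* Add a constant of norm at most $4\alpha$ to each $f_h$ so that $z$ becomes exact. Let $\Psi_j$ be the closed-loop map of window $j$ for these modified transitions. Then $\Psi_j(x_{t_j})=x_{t_{j+1}}$ and $D\Psi_j(x_{t_j})=\Phi_j+\Gamma_jK_j$. By (3), $D\Psi_j$ has Lipschitz constant at most $M(1+\kappa^2)\le Q^{471}$.

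Suppose that the actual state satisfies $|y_{t_j}-x_{t_j}|\le Q^{-472}$. The actions of the window are fixed at its start. Therefore $y_{t_{j+1}}$ differs from $\Psi_j(y_{t_j})$ by at most $5\alpha wL^w\le5M\alpha$. It follows that

$$|y_{t_{j+1}}-x_{t_{j+1}}|\le\Big(\frac12+\frac1Q\Big)Q^{-472}+5M\alpha\le Q^{-472}.$$

Since $y_1=x_1$, this bound holds at the start of every window and of the tail. By (3), the error in every state-action pair is then at most $M(1+\kappa)Q^{-472}+5M\alpha\le\eta/2$. ∎
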